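\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\T}[1]{\mathcal{#1}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\bz}{\V{z}}
\newcommand{\bu}{\V{u}}
\newcommand{\bw}{\V{w}}
\newcommand{\be}{\V{e}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\ours}{\texttt{BRS}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\krank}{krank}
\DeclareMathOperator{\poly}{poly}

\title{Tensor Decomposition with a Boolean Factor:\\ Exact Recovery and the Uniqueness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean factor in a tensor decomposition records where each latent component is switched on. We study $d_1\times d_2\times d_3$ tensors with $R$ components, one Boolean factor and two generic real factors, and show that the Boolean constraint greatly enlarges the range in which the model can be identified. For a random Boolean factor, uniqueness holds almost up to the parameter count $R^*=\lfloor d_1d_2d_3/(d_2+d_3-1)\rfloor$. When $d_1\ge3(d_2+d_3-1)$, it holds for every $R<R^*$ and fails for every $R>R^*$. This threshold can exceed the rank of every real tensor of the same size by an arbitrarily large factor. We also give a polynomial-time algorithm, Boolean Relation Search (\ours{}), that recovers \emph{every} Boolean factor with independent columns, even if $d_2=d_3=2$. When the Boolean mode varies between components, it recovers $3d-6$ components of a $d\times d\times d$ tensor. The algorithm looks for integer relations among $2\times2$ minors. It needs polynomially many bits of each entry, and we show that this cannot be avoided in general.
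\end{abstract}

\section{Introduction}

Decomposing a tensor into rank-one terms is a standard way to find latent structure in multi-way data. Chang, Zheng, Yen, Ravikumar and Yu \cite{chang} proposed a version in which one vector of each term is Boolean. In a neural recording, that vector marks the times or the locations at which a pattern of activity is present. Before such vectors are interpreted, two questions need an answer. How many components does the tensor determine? How many can be found efficiently?

The guarantee stated in \cite{chang} assumes Kruskal's uniqueness condition \cite{kruskal} and a rigidity condition on the Boolean vectors. With the Boolean factor in the first mode, these allow at most $\min(d_1,d_2+d_3-2)$ components. Kruskal's condition already gives uniqueness without any constraint, so this guarantee draws no benefit from the factor being Boolean. Methods for Boolean matrix factorization do use the constraint, but they take time exponential in $R$ \cite{slawski} or need $R=O(\sqrt{d_1})$ \cite{kueng,coron}.

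We use the Boolean constraint and the tensor structure together. A Boolean vector has no continuous parameters, which leaves room for more components. It is also rational, so its traces in the data can be detected by linear algebra over $\rat$, where a single real number can carry many independent equations. Our contributions are as follows.
\begin{itemize}
\item We determine the uniqueness threshold (Theorem~\ref{thm:unique}). For random Boolean factors it is the parameter count $R^*$, up to a relative error $O(1/d_1)$. If $d_1\ge3(d_2+d_3-1)$, only the single value $R=R^*$ is left undecided. For a fixed Boolean factor we give a bound in which its Kruskal rank \emph{multiplies} the other dimensions.
\item We recover the decomposition in polynomial time for every Boolean factor with independent columns and all $d_2,d_3\ge2$ (Theorem~\ref{thm:single}). Neither Kruskal's condition nor rigidity is needed, and $R$ can be far larger than $d_2d_3$.
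\item For the full model of \cite{chang}, with Boolean vectors in all three modes, we recover up to $d_1+d_2+d_3-6$ components (Theorem~\ref{thm:mix}).
\item We prove that high precision is necessary, and that a search for low-degree relations cannot go much beyond $R=d_1$ (Theorem~\ref{thm:limits}).
\end{itemize}

\section{Related Work}

\paragraph{Tensor decomposition.}
A generic unconstrained decomposition can be unique only if $R\le d_1d_2d_3/(d_1+d_2+d_3-2)$, and no decomposition with $R>d_2d_3$ is unique. Bocci, Chiantini and Ottaviani \cite{bco} prove generic uniqueness to within $\max_n d_n$ of the first bound. S{\o}rensen and De Lathauwer \cite{sorensen} give uniqueness conditions when one factor is known. Our Boolean factor is unknown. Our proof uses two established ideas: specializing the components to coordinate vectors to compute a dimension \cite{strassen,cgg,draisma}, and deducing uniqueness from the points at which a tangent space touches the model \cite{co}. The new ingredient is a specialization that loses nothing to rounding.

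On the algorithmic side, decompositions satisfying Kruskal's condition can now be computed in polynomial time \cite{sivan}. For generic factors, polynomial time is known up to $(2-\epsilon)d$ components in a $d\times d\times d$ tensor \cite{kmw}, and up to about $\min(d_1,d_2d_3/2)$ when the first mode is long \cite{jlv,dww}. The latter algorithms descend from De Lathauwer's method \cite{delathauwer}, which finds real linear relations among polarized $2\times2$ minors and then diagonalizes them simultaneously. \ours{} follows that outline, with integer relations in place of real ones. If \emph{all} factors are random and isotropic, one can reach about $d^{3/2}$ components \cite{mss}. There is evidence that this is the limit of polynomial time \cite{wein}, and subexponential time goes further \cite{jha}. Those results do not cover arbitrary Boolean factors.

\paragraph{Boolean constrained latent variable model.}
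Slawski, Hein and Lutsik \cite{slawski} factor a matrix with one Boolean factor in time exponential in $R$. Kueng and Tropp \cite{kueng} obtain polynomial time under Schur independence, which requires $R\lesssim\sqrt{2d_1}$; see \cite{luh} for random factors at this threshold. In the hidden subset sum problem, Nguyen and Stern \cite{nguyen} use lattice reduction to find the span of the Boolean vectors, and the first step of \ours{} is theirs. Coron and Gini \cite{coron} extract the vectors from that span when $d_1$ is of order $R^2$. Our analysis of lattice reduction is the standard one \cite{lagarias,frieze}; see \cite{zadik} for its use in statistical inference.

\paragraph{Preliminary.}
Tensors are written $\T{X}$, matrices $\M{Z}$ and vectors $\bz$. The standard basis vectors are $\be_j$. The Kruskal rank $\krank(\M{Z})$ is the largest $k$ such that every $k$ columns of $\M{Z}$ are linearly independent. All arithmetic is ordinary real arithmetic, and ``almost every'' refers to Lebesgue measure. Throughout, $d_2,d_3\ge2$ and $d=\max_n d_n$.

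\section{Tensor Decomposition with Boolean Factors}

\subsection{Boolean Canonical Polyadic Decomposition}
The single-mode model is
\begin{equation}\label{eq:single}
\T{X}=\sum_{r=1}^R\bz_r\otimes\bu_r\otimes\bw_r,
\qquad \bz_r\in\{0,1\}^{d_1},\quad \bu_r\in\real^{d_2},\quad \bw_r\in\real^{d_3}.
\end{equation}
We collect the vectors as the columns of $\M{Z},\M{U},\M{W}$. The mixture model of \cite{chang} has a group of components for each mode:
\begin{equation}\label{eq:mix}
\T{X}=\sum_{r=1}^{R_1}\bz_r\otimes\bu_r\otimes\bw_r
+\sum_{r=1}^{R_2}\bu'_r\otimes\bz'_r\otimes\bw'_r
+\sum_{r=1}^{R_3}\bu''_r\otimes\bw''_r\otimes\bz''_r .
\end{equation}
Its Boolean factor matrices are denoted $\M{Z}_n\in\{0,1\}^{d_n\times R_n}$.

\subsection{Uniqueness and the Parameter Count}
We call \eqref{eq:single} \emph{unique} if every expression of $\T{X}$ as a sum of at most $R$ rank-one terms with Boolean first vectors consists of the same terms, up to order. The competing expression may use any Boolean vectors. A rank-one matrix $\bu\bw^\top$ has $s$ degrees of freedom, so the natural limit for uniqueness is $R^*$, where
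\[
s:=d_2+d_3-1,\qquad R^*:=\lfloor d_1d_2d_3/s\rfloor .
\]

\subsection{Background in Integer Relations}
Let $f_1,\dots,f_M$ be unknown integer polynomials, evaluated at an unknown random point $\V{\xi}$. A \emph{relation} is a vector $\V{a}\in\rat^M$ with $\sum_i a_if_i=0$ as a polynomial. A short integer vector that is not a relation is unlikely to make $\sum_i a_if_i(\V{\xi})$ very small. The LLL algorithm \cite{lll} can therefore compute all relations from accurate values of the $f_i(\V{\xi})$. We call this routine \texttt{Relations}. Its guarantee is Lemma~\ref{lem:rel} in the appendix.

\section{Boolean Relation Search (BRS)}

\subsection{Relations Among Minors}
Keep two coordinates in each real mode of \eqref{eq:single}. The slices become $2\times2$ matrices $\M{Y}_i=\sum_r \M{Z}_{ir}\,\bar\bu_r\bar\bw_r^\top$. Polarizing the determinant gives the observable numbers
\begin{equation}\label{eq:G}
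\M{G}_{ii'}=\M{Y}_i(1,1)\M{Y}_{i'}(2,2)+\M{Y}_i(2,2)\M{Y}_{i'}(1,1)
-\M{Y}_i(1,2)\M{Y}_{i'}(2,1)-\M{Y}_i(2,1)\M{Y}_{i'}(1,2).
\end{equation}
Expanding the products yields
\begin{equation}\label{eq:gamma}
\M{G}=\M{Z}\V{\Gamma}\M{Z}^\top,\qquad
\V{\Gamma}_{rr'}=\det(\bar\bu_r,\bar\bu_{r'})\det(\bar\bw_r,\bar\bw_{r'}).
\end{equation}
The matrix $\V{\Gamma}$ has real rank at most four. Its diagonal is zero, while its $\binom R2$ entries above the diagonal are almost surely linearly independent over $\rat$. The rational relations among the entries of $\M{G}$ therefore reveal the basis in which the diagonal vanishes, and this basis is $\M{Z}$. Algorithm~\ref{alg:single} computes it.

\begin{algorithm}[h]
\caption{\texttt{BooleanRelationSearch}}\label{alg:single}
\begin{algorithmic}[1]
\STATE \textbf{Input:} approximations of $2\times2$ slices $\M{Y}_1,\dots,\M{Y}_m$
\STATE $S\gets$ orthogonal complement of $\texttt{Relations}(\M{Y}_1(1,1),\dots,\M{Y}_m(1,1))$; $R\gets\dim S$; stop if $R=0$
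\STATE $I\gets$ the lexicographically first $R$ coordinates on which $S$ projects bijectively
\STATE $\M{C}_1,\dots,\M{C}_R\gets$ basis of the symmetric matrices in $\texttt{Relations}(\M{G}_{ii'}:i,i'\in I)$
\STATE With $\M{C}(t)=\sum_l t^{l-1}\M{C}_l$, find $t_0,t_1\in\{1,\dots,R^3\}$ such that $\M{C}(t_0)^{-1}\M{C}(t_1)$ exists and has distinct eigenvalues
\STATE \textbf{Output:} its eigenvectors, extended to vectors of $S$ and scaled to be Boolean
\end{algorithmic}
\end{algorithm}

\subsection{Separating the Modes}
In the mixture model, let $S_n$ be the column span of $\M{Z}_n$. Contracting mode $n$ with a vector of $S_n^\perp$ removes the whole $n$th group of components. Such contractions leave few coordinates, but Algorithm~\ref{alg:single} needs only two in each real mode. This gives Algorithm~\ref{alg:mix}.

\begin{algorithm}[h]
\caption{\texttt{MixtureRelationSearch}}\label{alg:mix}
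\begin{algorithmic}[1]
\STATE \textbf{Input:} an approximation of $\T{X}$
\STATE $S_n^\perp\gets$ span of the mode-$n$ fibers of the tensors in $\texttt{Relations}(\text{entries of }\T{X})$
\STATE $\M{P}_n\gets$ first two rows of the reduced echelon basis of $S_n^\perp$, with denominators cleared
\FOR{$n=1,2,3$}
\STATE Apply $\M{P}_{n'}$ in both modes $n'\ne n$, and run Algorithm~\ref{alg:single} on the mode-$n$ slices to get $\M{Z}_n$
\ENDFOR
\STATE \textbf{Output:} $\M{Z}_1,\M{Z}_2,\M{Z}_3$ and the rank-one terms given by \eqref{eq:solve} and \eqref{eq:fill}
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Exact Recovery}
The Boolean factors are fixed and may be chosen by an adversary. The real factors are then drawn subject to the following condition.

\begin{condition}[Diffuse real factors]\label{cond}
The entries of the real factors are independent. Each has density at most $2^L$ and second moment at most $2^L$, where $L\ge1$.
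\end{condition}

This covers Gaussian factors, as well as arbitrary bounded factors after an exponentially small random perturbation.

\begin{definition}
A deterministic algorithm \emph{recovers} a model if there is a polynomial $B_0$ in $d$, $L$ and $\log(1/\delta)$ for which the following holds with probability at least $1-\delta$. Given any rational tensor within $2^{-B}$ of $\T{X}$ in each entry, where $B\ge B_0$, the algorithm returns the Boolean vectors exactly and the rank-one terms with entrywise error at most $2^{B_0-B}$, up to order. It is told $L$ and $\delta$ but not the number of components, and its running time is polynomial in $B_0$ and the input length.
\end{definition}

\begin{theorem}[Exact Recovery]\label{thm:single}
Under Condition~\ref{cond}, \ours{} recovers model \eqref{eq:single} for every Boolean $\M{Z}$ with linearly independent columns.
\end{theorem}

\textbf{Remark}: A $d_1\times2\times2$ tensor has real rank at most four. Theorem~\ref{thm:single} nevertheless extracts $d_1$ components from it. In that case $\M{Z}$ is square and its span contains every Boolean vector, so no method that only searches this span can succeed.

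\begin{theorem}[Recovery of Mixtures]\label{thm:mix}
Under Condition~\ref{cond}, Algorithm~\ref{alg:mix} recovers model \eqref{eq:mix} whenever each $\M{Z}_n$ has linearly independent columns and $R_n\le d_n-2$.
\end{theorem}

For a cubic tensor this allows $3d-6$ terms. Kruskal's condition allows $3d/2-1$, and the algorithm of \cite{kmw} for generic real factors allows $(2-\epsilon)d$.

\subsection{Identifiability and Its Threshold}
Uniqueness persists long after the columns of $\M{Z}$ become dependent. Define
\[
Q(k):=\begin{cases}
\lfloor k\,d_2d_3/s\rfloor & \text{if } k\ge3s,\\[2pt]
\lfloor (k-2)\,d_2d_3/s\rfloor & \text{if } k<3s.
\end{cases}
\]

\begin{theorem}[Uniqueness Threshold]\label{thm:unique}
Consider model \eqref{eq:single}.
\begin{enumerate}
\item[(a)] If $R<Q(\krank(\M{Z}))$, the decomposition is unique for almost every $(\M{U},\M{W})$.
\item[(b)] Let $\M{Z}$ have independent Bernoulli$(p)$ entries, for a fixed $p\in(0,1/2]$, and let $R<Q(d_1)$. With probability at least $1-Rd_2d_3(1-p+o(1))^{d_1}$ over $\M{Z}$, the decomposition is unique for almost every $(\M{U},\M{W})$. Here $o(1)\to0$ as $d_1\to\infty$.
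\item[(c)] If $R>R^*$, then for every $\M{Z}$ and almost every $(\M{U},\M{W})$ there are infinitely many decompositions.
\end{enumerate}
\end{theorem}

The probability in (b) tends to one if $\log(d_2d_3)=o(d_1)$. If $d_1\ge3s$, then $Q(d_1)=R^*$, so (b) and (c) settle every $R\ne R^*$. For cubic tensors they give the threshold $d^2/2+O(d)$, compared with $d^2/3+O(d)$ for unconstrained factors. To compare (a) with Kruskal's theorem, take $d_2=d_3=n$ and $k=\krank(\M{Z})$. Kruskal's bound is about $k/2+n$, and ours is about $kn/2$.

Our last result concerns two limitations of \ours{}: its rank range and its precision.

\begin{theorem}[Limits]\label{thm:limits}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\epsilon>0$. Let $R\ge(1+\epsilon)d_1$ and let $\M{Z}$ be uniformly random. With probability $1-2^{-\Omega(R)}$, every nonzero polynomial that vanishes on all tensors \eqref{eq:single} with this $\M{Z}$ has degree $\Omega(R)$.
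\item[(b)] Let $d_2=d_3=2$ and $R=d_1$, with real factor entries independent and uniform on $[0,1]$. Suppose a deterministic algorithm, with any running time, finds the columns of each nonsingular Boolean $\M{Z}$ with positive probability under all entrywise perturbations of size $2^{-B}$. Then $B\ge d_1/4-O(\log d_1)$.
\end{enumerate}
\end{theorem}

\textbf{Computational Complexity\quad} Algorithm~\ref{alg:single} reduces two lattices, of dimensions $d_1$ and $R^2$. Algorithm~\ref{alg:mix} reduces one lattice of dimension $d_1d_2d_3$ and calls Algorithm~\ref{alg:single} three times. The remaining work is exact linear algebra and rational root finding on numbers of polynomial length.

\section{Examples}
Table~\ref{tab} evaluates the bounds for three sizes, with the Boolean factor in the first mode. The first two sizes are modeled on the synthetic and ECoG experiments of \cite{chang}. The entries are values of formulas; we report no numerical experiments.

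\begin{table}[h]
\centering
\begin{tabular}{lrrr}
\toprule
 & $150\times150\times150$ & $3000\times128\times100$ & $1000\times4\times4$\\
\midrule
Largest $R$ under Kruskal's condition & 224 & 226 & 6\\
Parameter count for real factors & 7{,}533 & 11{,}903 & 15\\
\midrule
Recovered, Theorem~\ref{thm:single} & 150 & 3{,}000 & 1{,}000\\
Recovered in a mixture, Theorem~\ref{thm:mix} & 444 & 3{,}222 & 1{,}002\\
Unique up to, Theorem~\ref{thm:unique}(b) & 11{,}136 & 169{,}161 & 2{,}284\\
Not unique from, Theorem~\ref{thm:unique}(c) & 11{,}288 & 169{,}163 & 2{,}286\\
\bottomrule
\end{tabular}
\caption{Numbers of components allowed by each result.}\label{tab}
\end{table}

\section{Conclusion}
With one Boolean factor, a tensor decomposition stays unique essentially until its real parameters outnumber the entries of the tensor. If the Boolean columns are independent, it can be computed in polynomial time from sufficiently precise data, however short the real modes are. We have not given an efficient algorithm that reaches $R^*$. We also leave open the exact threshold when $d_1<3s$, and the threshold of the mixture model.

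\section{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}.}

\subsection{Proof of Theorem 1}
Let $\V{\xi}$ list the entries of the real factors. We write $\poly$ for a polynomial in $d$, $L$ and $\log(1/\delta)$. By Markov's inequality, all $|\xi_i|\le2^{\poly}$ with probability at least $1-\delta$. We use this bound only to control the propagation of input errors. The proofs of Theorems~\ref{thm:single} and~\ref{thm:mix} exclude a constant number of events of probability $\delta$, and we rescale $\delta$ at the end.

The first two lemmas are standard. We include their proofs for completeness.

\begin{lemma}\label{lem:small}
Let $f$ be a nonzero multilinear polynomial of degree at most $D$ with integer coefficients. For $0<\theta\le1$, we have $\Pr(|f(\V{\xi})|<\theta^D)\le D2^{L+1}\theta$.
\end{lemma}

\begin{proof}
If $f$ is constant, then $|f|\ge1$. Otherwise write $f=\xi_ig+h$, where $g\ne0$ has degree at most $D-1$ and neither $g$ nor $h$ involves $\xi_i$. Condition on the other variables. If $|g|\ge\theta^{D-1}$, the event confines $\xi_i$ to an interval of length at most $2\theta$. Induction applied to $g$ finishes the proof.
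\end{proof}

\begin{lemma}\label{lem:rel}
Let $f_1,\dots,f_M$ be fixed multilinear polynomials of degree at most four, with integer coefficients of absolute value at most $2^\ell$. There are a polynomial $B_1$ in $M,\ell,L,\log(1/\delta)$ and a polynomial-time algorithm with the following property. With probability at least $1-\delta$, given any rational $\V{y}$ with $|y_i-f_i(\V{\xi})|\le2^{-B_1}$ for all $i$, it returns a basis of the space of relations.
\end{lemma}

\begin{proof}
Let the space of relations have dimension $\kappa$. By Cramer's rule and Hadamard's inequality, it has a basis of integer vectors of norm at most $H=(M2^\ell)^M$. Apply LLL to the lattice
\[
\{(\V{a},\,2^{B_1}\langle\V{a},\V{y}\rangle):\V{a}\in\mathbb{Z}^M\}.
\]
If $\V{a}$ is a relation, the last coordinate is at most $\|\V{a}\|_1$ in absolute value. The lattice thus contains $\kappa$ independent vectors of norm at most $2MH$. The first $\kappa$ vectors of a reduced basis are at most $2^{(M-1)/2}$ times as long as the longest of any $\kappa$ independent lattice vectors \cite[(1.12)]{lll}. So they have norm at most $K=2^MMH$.

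Conversely, a lattice vector of norm at most $K$ satisfies $|\sum_ia_if_i(\V{\xi})|\le2MK2^{-B_1}$. Put $\theta=\delta\,2^{-L-3}(3K)^{-M}$ and choose $B_1$ so that this bound is below $\theta^4$. There are at most $(3K)^M$ integer vectors $\V{a}$ of norm at most $K$. By Lemma~\ref{lem:small}, with probability at least $1-\delta$, each of them that satisfies the bound is a relation. This event does not depend on $\V{y}$. On it, the reduced basis vectors of norm at most $K$ give a basis of the relations.
\end{proof}

We analyze Algorithm~\ref{alg:single} in a form that also serves for Theorem~\ref{thm:mix}.

\begin{lemma}\label{lem:brs}
Let $\M{P},\M{P}'$ be fixed integer matrices with two rows, rank two, and entries bounded by $2^{\poly}$. Put $\bar\bu_r=\M{P}\bu_r$ and $\bar\bw_r=\M{P}'\bw_r$. Suppose $\M{Z}$ has independent columns and the slices $\M{Y}_i=\sum_r\M{Z}_{ir}\bar\bu_r\bar\bw_r^\top$ are given to a sufficient accuracy $2^{-\poly}$. Then Algorithm~\ref{alg:single} returns the columns of $\M{Z}$ with probability at least $1-3\delta$.
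\end{lemma}

\begin{proof}
The polynomials $\bar\bu_r(1)\bar\bw_r(1)$ are nonzero and involve disjoint sets of variables. The relations among the $\M{Y}_i(1,1)$ therefore form the kernel of $\M{Z}^\top$. By Lemma~\ref{lem:rel}, $S$ is the column span of $\M{Z}$. The set $I$ then depends only on $\M{Z}$, and the square submatrix $\M{Z}_I$ is invertible.

For $r<r'$, the entry $\V{\Gamma}_{rr'}$ in \eqref{eq:gamma} is a nonzero multilinear integer polynomial of degree four. Each of its monomials involves exactly the components $r$ and $r'$, so these polynomials are linearly independent. Also $\V{\Gamma}_{rr}=0$. Lemma~\ref{lem:rel} thus applies to the entries of $\M{G}$, which we compute by \eqref{eq:G}. For a symmetric matrix $\M{C}$,
\[
\sum_{i,i'\in I}\M{C}_{ii'}\M{G}_{ii'}=2\sum_{r<r'}(\M{Z}_I^\top\M{C}\M{Z}_I)_{rr'}\V{\Gamma}_{rr'} .
\]
The symmetric relations are therefore exactly the matrices $\M{Z}_I^{-\top}\M{D}\M{Z}_I^{-1}$ with $\M{D}$ diagonal. Hence
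\[
\M{C}(t)=\M{Z}_I^{-\top}\operatorname{diag}(p_1(t),\dots,p_R(t))\,\M{Z}_I^{-1}
\]
for linearly independent polynomials $p_r$ of degree less than $R$.

Some $t_0\le R^2$ is a root of none of the $p_r$. The differences $p_r(t)/p_r(t_0)-p_{r'}(t)/p_{r'}(t_0)$ are nonzero polynomials, so some $t_1\le R^3$ is a root of none of them. Then
\[
\M{C}(t_0)^{-1}\M{C}(t_1)=\M{Z}_I\operatorname{diag}\big(p_r(t_1)/p_r(t_0)\big)\M{Z}_I^{-1}
\]
has distinct rational eigenvalues. They can be found by factoring the characteristic polynomial in polynomial time \cite{lll}. The eigenvectors are multiples of the columns of $\M{Z}_I$, and their extensions to $S$ are multiples of the $\bz_r$. A line through the origin contains at most one nonzero Boolean vector, so the scaling is determined.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Apply Lemma~\ref{lem:brs} with $\M{P}$ and $\M{P}'$ selecting the first two coordinates. Then apply $(\M{Z}^\top\M{Z})^{-1}\M{Z}^\top$ in the first mode of the input. For exact input, the resulting slices are the matrices $\bu_r\bw_r^\top$. By Cramer's rule this step magnifies errors by at most $2^{\poly}$.
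\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
\emph{Boolean factors.} For a rational tensor $\T{A}$, each component of \eqref{eq:mix} contributes to $\langle\T{A},\T{X}\rangle$ a bilinear form in its own variables. The matrix of this form is the contraction of $\T{A}$ with the Boolean vector of the component. So $\T{A}$ is a relation exactly when all these contractions vanish, that is, when
\[
\T{A}\in S_1^\perp\otimes S_2^\perp\otimes S_3^\perp .
\]
Each of the three spaces has dimension at least two. By Lemma~\ref{lem:rel}, Algorithm~\ref{alg:mix} finds them. The matrices $\M{P}_n$ then depend only on the Boolean factors and have entries bounded by $2^{\poly}$. Applying $\M{P}_2$ and $\M{P}_3$ leaves $\sum_{r\le R_1}\bz_r\otimes\M{P}_2\bu_r\otimes\M{P}_3\bw_r$, so Lemma~\ref{lem:brs} yields $\M{Z}_1$. The other two modes are symmetric.

\emph{Real factors.} In mode $n$, apply an invertible rational matrix whose first $R_n$ rows are $(\M{Z}_n^\top\M{Z}_n)^{-1}\M{Z}_n^\top$ and whose other rows are a basis of $S_n^\perp$ ending with $\M{P}_n$. We take the echelon basis, rescaled and reordered, so that these matrices and their inverses have polynomial bit length. The Boolean vectors become coordinate vectors. Keeping the same letters for the transformed objects, we have
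\[
\T{X}(i,j,k)=\bu_i(j)\bw_i(k)+\bu'_j(i)\bw'_j(k)+\bu''_k(i)\bw''_k(j),
\]
where the three terms are absent for $i>R_1$, $j>R_2$ and $k>R_3$, respectively.

Fix $i\le R_1$ and write $\M{M}=\bu_i\bw_i^\top$. If $j>R_2$, then $\M{M}(j,d_3)=\T{X}(i,j,d_3)$. If $j\le R_2$, compute
\[
\rho=\frac{\T{X}(i,d_2,d_3-1)}{\T{X}(i,d_2,d_3)}=\frac{\bw_i(d_3-1)}{\bw_i(d_3)},\qquad
\rho'=\frac{\T{X}(d_1,j,d_3-1)}{\T{X}(d_1,j,d_3)}=\frac{\bw'_j(d_3-1)}{\bw'_j(d_3)} .
\]
The third term is absent for $k=d_3-1$ and $k=d_3$. Eliminating the second term gives
\begin{equation}\label{eq:solve}
\M{M}(j,d_3)=\frac{\T{X}(i,j,d_3-1)-\rho'\,\T{X}(i,j,d_3)}{\rho-\rho'} .
\end{equation}
Exchanging modes 2 and 3 gives every $\M{M}(d_2,k)$. Since $\M{M}$ has rank one,
\begin{equation}\label{eq:fill}
\M{M}(j,k)=\M{M}(j,d_3)\,\M{M}(d_2,k)/\M{M}(d_2,d_3).
\end{equation}
The other two groups are treated in the same way.

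It remains to bound the errors. The divisors $\T{X}(i,d_2,d_3)=\M{M}(d_2,d_3)$ and $\T{X}(d_1,j,d_3)$ are nonzero multilinear integer polynomials in $\V{\xi}$. So is $(\rho-\rho')\bw_i(d_3)\bw'_j(d_3)$, because $\M{P}_3$ has rank two. By Lemma~\ref{lem:small} and a union bound over all components and pairs of components, every divisor has absolute value at least $2^{-\poly}$ with probability at least $1-\delta$. Each entry of $\M{M}$ is computed by a bounded number of arithmetic operations on numbers bounded by $2^{\poly}$. These operations and the changes of basis magnify a sufficiently small input error by at most $2^{\poly}$.
\end{proof}

\subsection{Proof of Theorem 3}
Write $b=d_2$ and $c=d_3$, so that $s=b+c-1$. The rank-one $b\times c$ matrices form a manifold $\mathbb{M}$ of dimension $s$. Its tangent space at $\bu\otimes\bw$ is
\[
T(\bu,\bw)=\bu\otimes\real^c+\real^b\otimes\bw .
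\]
We first construct special pairs $(\bu_r,\bw_r)$ for which independence of the spaces $\bz_r\otimes T(\bu_r,\bw_r)$ can be checked one matrix position at a time. We then pass to generic pairs and deduce uniqueness.

Call a matrix position $(j,l)$ a \emph{cell}. The pair $(\be_j,\be_l)$ is a \emph{cross} at $(j,l)$. Its tangent space has as a basis the $s$ single-cell matrices in row $j$ or column $l$.

\begin{definition}
A \emph{layout} of size $Q$ and capacity $k$ consists of $Q$ pairs $(\bu,\bw)$ of nonzero vectors, a basis of each $T(\bu,\bw)$ made of Boolean matrices with disjoint supports, and a real function $\varphi$ on the cells, such that:
\begin{enumerate}
\item[(i)] $\varphi$ has a unique minimum on the support of each basis matrix; the matrix is \emph{charged} to that cell;
\item[(ii)] each cell is charged at most $k$ times;
\item[(iii)] two of the pairs are crosses in different rows and different columns.
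\end{enumerate}
\end{definition}

Counting charges shows that $Qs\le kbc$ is necessary. For $Q\ge3bc$ it is also sufficient.

\begin{lemma}\label{lem:layout}
A layout of size $Q$ and capacity $k$ exists in each of the following cases:
\begin{enumerate}
\item[(1)] $Q\ge2$ and $Qs\le(k-2)bc$;
\item[(2)] $Q\ge3bc$ and $Qs\le kbc$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an integer $b\times c$ matrix with total $N$ \emph{balanced} if its entries, row sums and column sums are $N/(bc)$, $N/b$ and $N/c$, each rounded up or down. Such a matrix exists for every integer $N\ge0$, by the matrix rounding lemma \cite{baranyai}.

\emph{Case (1).} Take a balanced matrix $\mu$ with total $Q$, and place $\mu(j,l)$ crosses at $(j,l)$. Any $\varphi$ satisfies (i). Each cell is charged at most
\[
\lceil Q/b\rceil+\lceil Q/c\rceil-\lfloor Q/(bc)\rfloor<Qs/(bc)+3\le k+1
\]
times, which gives (ii). If (iii) failed, all crosses would lie in one row or in one column. This contradicts balance, since $b,c,Q\ge2$.

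\emph{Case (2).} Take a balanced matrix $\lambda$ with total $Qs$. Its entries are at most $k$. We will charge each cell exactly $\lambda(j,l)$ times. Crosses alone cannot do this in general, for reasons of divisibility. We will therefore let each row and each column pass a remainder to the next one.

\emph{Step 1: the remainders.} Let $\lambda_j$ be the $j$th row sum. For $0\le j\le b$ put
\[
H_j=\sum_{i\le j}(\lambda_i-Q),\qquad
A_j=\Big\lceil\frac{H_j}{c-1}\Big\rceil,\qquad
g_j=(c-1)A_j-H_j\in\{0,\dots,c-2\}.
\]
Since $H_b=Qs-Qb=Q(c-1)$, we have $A_0=0$, $A_b=Q$ and $g_0=g_b=0$. Define
\[
a_j=A_j-A_{j-1},\qquad
x(j,l)=a_j+\mathbf{1}[l\le g_{j-1}]-\mathbf{1}[l\le g_j].
\]
These definitions give
\begin{equation}\label{eq:x}
\sum_{l=1}^{c-1}x(j,l)=\lambda_j-Q,\qquad
x(j,c)=x(j,c-1)=a_j,\qquad
\sum_{j=1}^b x(j,l)=Q .
\end{equation}
For fixed $j$, the integers $x(j,l)$ differ from each other by at most one. By balance,
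\[
\lambda_j-Q\ge\lfloor Q(c-1)/b\rfloor\ge(c-1)\lfloor Q/b\rfloor .
\]
So the first two identities in \eqref{eq:x} imply $x(j,l)\ge\lfloor Q/b\rfloor$ for all $l$.

The same construction for columns gives integers $a'_l$, remainders $h_l\in\{0,\dots,b-2\}$ with $h_0=h_c=0$, and
\[
y(j,l)=a'_l+\mathbf{1}[j\le h_{l-1}]-\mathbf{1}[j\le h_l]\ge\lfloor Q/c\rfloor,
\qquad \sum_{l=1}^c y(j,l)=Q .
\]

\emph{Step 2: the crosses.} Put $\mu=x+y-\lambda$. Then
\[
\mu(j,l)>\Big(\frac Qb-1\Big)+\Big(\frac Qc-1\Big)-\Big(\frac{Qs}{bc}+1\Big)=\frac{Q}{bc}-3\ge0,
\]
so every entry of $\mu$ is a positive integer. By \eqref{eq:x}, its $j$th row sum is $(\lambda_j-Q+a_j)+Q-\lambda_j=a_j$. Likewise its $l$th column sum is $a'_l$, and its total is $Q$. Place $\mu(j,l)$ crosses at $(j,l)$. At this stage, cell $(j,l)$ is charged $a_j+a'_l-\mu(j,l)$ times.

\emph{Step 3: passing the remainders.} For each $j<b$, replace one cross at $(j,c)$ by the pair $(\be_j+\be_{j+1},\be_c)$, with basis
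\[
\be_i\otimes\be_c\quad(i\le b),\qquad(\be_j+\be_{j+1})\otimes\be_l\quad(l<c).
\]
For each $l<c$, replace one cross at $(b,l)$ by the pair $(\be_b,\be_l+\be_{l+1})$, with basis
\[
\be_b\otimes\be_i\quad(i\le c),\qquad\be_j\otimes(\be_l+\be_{l+1})\quad(j<b).
\]
The replaced crosses sit at distinct cells. Those at $(1,1)$ and $(b,c)$ are untouched, which gives (iii). Define
\[
\varphi(j,l)=jl-\sum_{1\le i<j}\big(g_i+\tfrac12\big)-\sum_{1\le i<l}\big(h_i+\tfrac12\big).
\]
Its increments are
\[
\varphi(j+1,l)-\varphi(j,l)=l-g_j-\tfrac12,\qquad
\varphi(j,l+1)-\varphi(j,l)=j-h_l-\tfrac12 .
\]
They are never zero, so (i) holds. The replacement in row $j$ moves one charge from $(j,l)$ to $(j+1,l)$ exactly when $l\le g_j$. The replacement in column $l$ moves one charge from $(j,l)$ to $(j,l+1)$ exactly when $j\le h_l$. The number of charges at $(j,l)$ thus becomes $x(j,l)+y(j,l)-\mu(j,l)=\lambda(j,l)\le k$.
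\end{proof}

\begin{lemma}\label{lem:generic}
Suppose a layout of size $Q>R$ and capacity $k$ exists. There is a list of at most $Rbc$ subsets of $\{1,\dots,R\}$, each of size at most $k$ and not depending on $\M{Z}$, with the following property. If each listed set of columns of $\M{Z}$ is linearly independent, then for almost every $(\M{U},\M{W})$:
\begin{enumerate}
\item[(A)] the space $\mathbb{T}=\sum_r\bz_r\otimes T(\bu_r,\bw_r)$ has dimension $Rs$;
\item[(B)] if $\bu,\bw\ne0$ and $\bz_r\otimes T(\bu,\bw)\subseteq\mathbb{T}$, then $\bu\otimes\bw$ is a multiple of $\bu_r\otimes\bw_r$;
\item[(C)] every tensor $\bz\otimes\bu\otimes\bw$ with Boolean $\bz$ in the span of the $R$ terms of \eqref{eq:single} is a multiple of one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r$. Give the label $r$ to both crosses in (iii), and call them $(\bu_r,\bw_r)$ and $(\tilde\bu,\tilde\bw)$. Give the other $R-1$ labels to $R-1$ further pairs of the layout, and discard the rest. The two crosses share exactly two basis matrices, and we keep one copy of each. Within each label the supports are now disjoint. So the matrices charged to a cell have distinct labels, and there are at most $k$ of them. Put this set of labels on the list, for every cell and every $r$.

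Tensor each basis matrix with the column of $\M{Z}$ given by its label. We claim that the resulting $(R+1)s-2$ tensors are independent. Suppose there is a nontrivial dependence. Among the matrices with nonzero coefficient, choose one whose charged cell minimizes $\varphi$. Every matrix with nonzero coefficient whose support contains this cell is charged to it, since otherwise it would be charged to a cell with smaller $\varphi$. The mode-1 fiber at this cell is therefore a nontrivial dependence among a listed set of columns. This proves the claim.

Thus, at one choice of $(\M{U},\M{W})$, the space
\begin{equation}\label{eq:sum}
\bz_r\otimes\big(T(\bu_r,\bw_r)+T(\tilde\bu,\tilde\bw)\big)+\sum_{r'\ne r}\bz_{r'}\otimes T(\bu_{r'},\bw_{r'})
\end{equation}
has dimension $(R+1)s-2$. Keep $\tilde\bu,\tilde\bw$ fixed. The space has a spanning set that is polynomial in $(\M{U},\M{W})$, so its dimension is at least $(R+1)s-2$ almost everywhere. Also, almost everywhere, $\bu_r$ is not parallel to $\tilde\bu$ and $\bw_r$ is not parallel to $\tilde\bw$. The first summand has dimension at most $2s-2$, and each other summand at most $s$. Hence all these bounds are attained and the sum is direct. This proves (A).

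For (B), the tensor $\bz_r\otimes\bu\otimes\tilde\bw$ lies both in $\mathbb{T}$ and in the first summand of \eqref{eq:sum}. Directness gives $\bu\otimes\tilde\bw\in T(\bu_r,\bw_r)$. Its image in $(\real^b/\real\bu_r)\otimes(\real^c/\real\bw_r)$ is then zero, so $\bu$ is parallel to $\bu_r$. The same argument with $\tilde\bu\otimes\bw$ shows that $\bw$ is parallel to $\bw_r$.

For (C), note first that the $\bz_r$ are nonzero by (A). They are also distinct: if $\bz_r=\bz_{r'}$ with $r\ne r'$, then $\bz_r\otimes\bu_r\otimes\bw_{r'}$ lies in two summands of $\mathbb{T}$. Fix a Boolean $\bz\ne0$ and let a bar denote the image in $\real^{d_1}/\real\bz$. For a nonempty set $J$ of indices with $\bz_r\ne\bz$, we have $\rank(\bar{\M{Z}}_J)\ge1$, where the subscript selects columns. By (A),
\[
|J|\,s\le bc\,\rank(\M{Z}_J)\le bc\,\big(\rank(\bar{\M{Z}}_J)+1\big)\le2bc\,\rank(\bar{\M{Z}}_J).
\]
Hence $|J|\le bc\,\rank(\bar{\M{Z}}_J)$. Edmonds' theorem \cite{edmonds} states that a finite family of vectors splits into $n$ independent subfamilies if every subfamily has size at most $n$ times its rank. So the vectors $\bar\bz_r$ with $\bz_r\ne\bz$ split into $bc$ independent subfamilies. Give each subfamily its own cross. For this choice the tensors $\bar\bz_r\otimes\bu_r\otimes\bw_r$ with $\bz_r\ne\bz$ are independent, so they are independent almost everywhere. This holds simultaneously for the finitely many Boolean $\bz$. Now if $\sum_rt_r\,\bz_r\otimes\bu_r\otimes\bw_r=\bz\otimes\bu\otimes\bw$, passing to the quotient shows that $t_r=0$ unless $\bz_r=\bz$. At most one index has this property.
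\end{proof}

\begin{lemma}\label{lem:unique}
If (A), (B) and (C) hold for almost every $(\M{U},\M{W})$, then \eqref{eq:single} is unique for almost every $(\M{U},\M{W})$.
\end{lemma}

\begin{proof}
The map $(\bu,\bw)\mapsto\bu\otimes\bw$ is a surjective submersion from pairs of nonzero vectors onto $\mathbb{M}$. We may therefore work with null sets in $\mathbb{M}^R$. For a Boolean matrix $\M{Z}'$ with $R'\le R$ nonzero columns, define
\[
F_{\M{Z}'}:\mathbb{M}^{R'}\to\real^{d_1\times b\times c},\qquad
F_{\M{Z}'}(\M{M}')=\sum_r\bz'_r\otimes\M{M}'_r .
\]
Suppose uniqueness fails on a set of positive measure. There are finitely many $\M{Z}'$. So for one of them, the points $\M{M}\in\mathbb{M}^R$ at which $F_{\M{Z}}(\M{M})$ has a different decomposition with factor $\M{Z}'$ form a set of positive measure. This set is semialgebraic, so it has nonempty interior. A semialgebraic family of nonempty sets admits a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset \cite[Chapters 6 and 7]{dries}. We obtain a $C^1$ map $\Psi$ on a nonempty open subset of $\mathbb{M}^R$ with
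\[
F_{\M{Z}}=F_{\M{Z}'}\circ\Psi,
\]
such that $\M{M}$ and $\Psi(\M{M})$ always give different decompositions.

Choose $\M{M}$ in this open set satisfying (A), (B) and (C), and put $\M{M}'=\Psi(\M{M})$. By (A), the derivative of $F_{\M{Z}}$ at $\M{M}$ is injective, so that of $\Psi$ is injective too. Hence $R'=R$ and $\Psi$ is a local diffeomorphism. At corresponding nearby points, the derivatives of $F_{\M{Z}}$ and $F_{\M{Z}'}$ have the same image.

For $\V{t}$ near $(1,\dots,1)$, let $\M{M}(\V{t})=\Psi^{-1}(t_1\M{M}'_1,\dots,t_R\M{M}'_R)$. Rescaling a rank-one matrix does not change its tangent space. The image of the derivative of $F_{\M{Z}}$ at $\M{M}(\V{t})$ is therefore $\mathbb{T}$ for all such $\V{t}$. By (B), each $\M{M}_r(\V{t})$ is a multiple of $\M{M}_r$. It follows that
\[
\sum_rt_r\,\bz'_r\otimes\M{M}'_r=F_{\M{Z}}(\M{M}(\V{t}))\in\operatorname{span}\{\bz_r\otimes\M{M}_r:r\le R\}
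\]
for an open set of $\V{t}$. So every $\bz'_r\otimes\M{M}'_r$ lies in this span, and by (C) it is a multiple of an original term. The $R$ original terms are independent and have the same sum as the $R$ new terms. Each original term must then occur exactly once, with coefficient one. The two decompositions coincide, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
If $k\ge3s$, then $Q(k)\ge3bc$. So whenever $1\le R<Q(k)$, Lemma~\ref{lem:layout} provides a layout of size $Q(k)$ and capacity $k$. By Lemmas~\ref{lem:generic} and~\ref{lem:unique}, uniqueness follows once the listed sets of columns are independent.

For (a), take $k=\krank(\M{Z})$. The listed sets are independent by the definition of Kruskal rank.

For (b), take $k=d_1$. For fixed $p\in(0,1/2]$, a $d_1\times d_1$ matrix with independent Bernoulli$(p)$ entries is singular with probability at most $(1-p+o(1))^{d_1}$ \cite{tikhomirov}. The same bound applies to dependence of any fixed set of at most $d_1$ columns. A union bound over the list finishes the proof.

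For (c), the derivative of $F_{\M{Z}}$ attains its maximal rank on an open subset of $\mathbb{M}^R$ of full measure. This rank is at most $d_1bc<Rs$. By the constant rank theorem, the fiber through each point of that subset contains a curve. If all $\bz_r$ are nonzero, the curve gives infinitely many decompositions. If some $\bz_r$ is zero and another is not, any nonzero term can be split into two proportional terms in infinitely many ways. If $\M{Z}=0$, then $R>R^*\ge1$ leaves room for any pair of opposite terms.
\end{proof}

\subsection{Proof of Theorem 4}
\begin{proof}
(a) Suppose the columns of $\M{Z}$ still span $\real^{d_1}$ after any $t$ of them are deleted. We show that no nonzero polynomial of degree at most $t$ vanishes on the model.

The model is closed under scaling, so it suffices to treat a homogeneous polynomial $f$ of degree $1\le D\le t$. Let $\Phi$ be its symmetric $D$-linear form. Choose $D$ distinct components, scale them independently, and set the others to zero. The coefficient of the product of the scaling factors gives
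\[
\Phi(\bz_{r_1}\otimes\M{M}_1,\dots,\bz_{r_D}\otimes\M{M}_D)=0
\]
for all distinct $r_1,\dots,r_D$ and all rank-one $\M{M}_i$. The columns other than $r_2,\dots,r_D$ span $\real^{d_1}$, so by linearity $\bz_{r_1}$ can be replaced by any vector. Repeating this in each argument shows that $\Phi$ vanishes on all $D$-tuples of rank-one tensors. Hence $f=0$.

Now let $\M{Z}$ be uniform. After deleting $t$ fixed columns, its rows are independent and uniform in $\{0,1\}^{R-t}$. A subspace of dimension $i$ contains at most $2^i$ Boolean vectors, so these rows are linearly dependent with probability at most $2^{d_1+t-R}$. The spanning property thus fails with probability at most $\binom Rt2^{d_1+t-R}$. Since $R-d_1\ge\epsilon R/(1+\epsilon)$, this is $2^{-\Omega(R)}$ for $t=\lfloor\eta R\rfloor$ with $\eta=\eta(\epsilon)>0$ small enough.

(b) The entries of $\T{X}$ lie in $[0,d_1]$. Rounding them down to multiples of $2^{-B}$ is an allowed perturbation, and it leaves at most $(d_12^B+1)^{4d_1}$ possible inputs. More than a quarter of all square Boolean matrices are invertible modulo two, and hence over $\real$. The algorithm must therefore be able to produce at least $2^{d_1^2}/(4\,d_1!)$ different sets of columns. Comparing the two counts gives $B\ge d_1/4-O(\log d_1)$.
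\end{proof}

\end{document}
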